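\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Ba}{\mathcal B}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{\bf A layered three-state neural network at infinite depth: lifetimes, and a first-order transition near the critical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The layered Blume-Emery-Griffiths network with $N$ neurons per layer and $\alpha N$ patterns is studied at depths that grow with $N$. For every activity $0<a<1$, positive temperature and positive load, we prove a large deviation principle for the layer-to-layer evolution, allowing any number of patterns to condense. It gives the exact exponential rate of the depth at which the network reaches the edge of the basin of a stable state. We then let the depth tend to infinity before the width. Near the critical temperature, and for $(4-\sqrt7)/9<a\le1/3$, we determine which phase is selected. Below a load $\alpha_*$ the network recalls a single random pattern whatever its input, and above it the network is in the spin-glass state. Both phases are locally stable on both sides of this transition. To leading order in the distance to the critical temperature, $\alpha_*$ and the lifetime exponents follow from an explicit potential. For $a=1/3$ the ratio of $\alpha_*$ to the usual critical capacity tends to about $0.737$.
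\end{abstract}

\section{Introduction}

Layered feedforward networks with Hebbian couplings are among the few models of associative memory whose dynamics can be solved when the number of patterns is proportional to the number $N$ of neurons. The solution is a closed recursion for the overlaps and the noise. It was found for two-state neurons in \cite{MD87,DKM89} and for multi-state neurons in \cite{BSV94}. Boll\'e, Erichsen and Theumann \cite{BET} obtained it for the Blume-Emery-Griffiths (BEG) network, a three-state model designed to optimize the mutual information \cite{DK00,BV02}. They found retrieval, pattern-fluctuation retrieval and spin-glass states, with the spin glass stable wherever the other two are. They also noted that their purely dynamical system, unlike the fully connected network, shows no boundary between the retrieval phases and the spin glass.

In a fully connected network the competition between such states is decided by the free energy, which produces a first-order line inside the retrieval region \cite{AGS87}. A feedforward network has no Hamiltonian, and the recursion describes only the limit $N\to\infty$ at fixed depth. It leaves open how many layers a memory survives, and which of the coexisting states a very deep network is actually in. We prove three results on these questions for the model of \cite{BET}.

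\begin{enumerate}
\item For every activity $0<a<1$, positive temperature and positive load, the evolution satisfies a large deviation principle with an explicit action. The recursion of \cite{BET} describes its paths of zero action with one condensed pattern (Theorem \ref{ldp}).
\item For the same parameters, a stable state that coexists with another fixed point has a barrier $0<V<\infty$. The edge of its basin is reached after $e^{N(V+o(1))}$ layers. The action also gives a criterion that excludes states at infinite depth (Theorem \ref{life}).
\item Near the critical temperature, for $(4-\sqrt7)/9<a<1/2$, we compute the barriers to leading order. The retrieval and spin-glass states exchange dominance at a load strictly inside the retrieval region. If also $a\le1/3$, the dominant phase carries all the probability at infinite depth, so there is a first-order transition between spontaneous recall and the spin glass (Theorem \ref{main}).
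\end{enumerate}

The closest earlier results concern other models. Large deviations at fixed depth have been studied for networks with independent random weights, which store no patterns \cite{LS,MPPTT}. Lifetimes exponential in the width were obtained in \cite{Toy} for a chain of layers described by a single mean activity. For the equilibrium Hopfield model, \cite{BG96} gives a large deviation principle for the overlaps with $o(N)$ patterns. Its free energy at extensive load was recently found in \cite{Ali}, by reducing the model to Gaussian patterns and finitely many Bernoulli ones. Section 3 uses a dynamical version of that decomposition. Our state space is modelled on the one used in \cite{JKP} for projections of the cube, our Gaussian comparison is a form of Lindeberg's method \cite{Ch06}, and Section 4 adapts the arguments of Freidlin and Wentzell \cite{FW,Ki90}.

The paper is organized as follows. Section 2 defines the model and its macroscopic states. Section 3 proves the large deviation principle, Section 4 treats lifetimes and the selection of states, and Section 5 solves the critical region. Section 6 lists what remains open.

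\section{The Model}

Fix $0<a<1$, an inverse temperature $0<\beta<\infty$ and a load $\alpha>0$. Layer $t=1,2,\dots$ has $N$ neurons $\sigma^t_i\in\{0,\pm1\}$ and $p$ patterns, with $p/N\to\alpha$. The pattern entries $\xi_i^{\mu,t}$ are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ otherwise. Put
\[
\phi_1(\xi)=\frac{\xi}{\sqrt a},\quad \phi_2(\xi)=\frac{\xi^2-a}{\sqrt{a(1-a)}},\quad b_1=\frac\beta a,\quad b_2=\frac{\beta}{a(1-a)} .
\]
The pair $(\phi_1,\phi_2)$ has mean zero and identity covariance. The couplings $\beta J_{ij}^t$ and $\beta K_{ij}^t$ of \cite{BET} are $b_cN^{-1}\sum_\mu\phi_c(\xi_i^{\mu,t+1})\phi_c(\xi_j^{\mu,t})$ for $c=1$ and $c=2$. The rescaled overlaps and the local fields are
\[
w_c^\mu(t)=\frac{b_c}N\sum_i\phi_c(\xi_i^{\mu,t})(\sigma_i^t)^c,\qquad
h_{c,i}=\sum_\mu\phi_c(\xi_i^{\mu,t+1})\,w_c^\mu(t).
\]
Thus the retrieval overlap is $m^\mu=w_1^\mu/(b_1\sqrt a)$ and the fluctuation overlap is $l^\mu=w_2^\mu/(b_2\sqrt{a(1-a)})$. Given their fields, the neurons of layer $t+1$ are independent, with
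\begin{equation}\label{gibbs}
\mathrm{Prob}(\sigma|h)=e^{h_1\sigma+h_2\sigma^2-\Psi(h)},\qquad \Psi(h)=\ln(1+2e^{h_2}\cosh h_1).
\end{equation}

Probabilities refer to both the patterns and the thermal noise. Since every layer has fresh patterns, $w(t)$ is a finite Markov chain with positive transition probabilities. Its stationary law $\pi_N$ describes the network at infinite depth. By the ergodic theorem, $\pi_N(A)$ is also, for almost every realization, the fraction of layers on which $w(t)\in A$.

A \emph{state} is a square-summable array $w=(w_c^\mu)_{\mu\ge0,\,c=1,2}$ with $w_c^0\ge0$. We write $|\cdot|$ for the $\ell^2$ norm. Pattern $\mu\ge1$ is \emph{condensed} if $w^\mu\neq0$. The extra component $w^0$ records the noise due to overlaps that are individually negligible. The overlaps of a finite network form a state, with zeros at $\mu=0$ and $\mu>p$. Let
\[
d(w,\tilde w)=\sum_c\big||w_c|-|\tilde w_c|\big|+\inf_\varpi\sup_{\mu\ge1}|w^\mu-\tilde w^{\varpi(\mu)}|,
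\]
where $\varpi$ runs over the permutations of $\{1,2,\dots\}$ that fix $1$, the label of the cued pattern. Identifying states at distance zero gives a metric space $\X$. We always choose representatives with infinitely many zero components, so that any two differ by a permutation.

The sets $\{|w|\le M\}$ are compact in $\X$. To see this, order the components with $\mu\ge2$ by size, take a diagonal subsequence, and put the missing norm into $w^0$. Every point of $\X$ is a limit of vectors $w_N\in\mathbb R^{2p}$, obtained by spreading $w^0$ over many labels.

\section{Dynamics: Large Deviations}

For a state $w$, define a single-site law $P_w$ of $(\varphi,\sigma)$ as follows. For $\mu\ge1$ let $\varphi_c^\mu=\phi_c(\xi^\mu)$, with independent pattern entries $\xi^\mu$. Let $\varphi_1^0,\varphi_2^0$ be independent standard Gaussians. Draw $\sigma$ from (\ref{gibbs}) with $h_c=\langle w_c,\varphi_c\rangle$. By Lindeberg's central limit theorem, the law of $h$ depends continuously on $w\in\X$.

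A \emph{control} consists of a law $\nu$ of $(\varphi,\sigma)$ and two numbers $\rho_1,\rho_2>0$. With $\hat w_c^\mu(\nu)=b_cE_\nu[\varphi_c^\mu\sigma^c]$, it \emph{produces} the state
\begin{equation}\label{step}
w'^\mu=\hat w^\mu\quad(\mu\ge1),\qquad (w_c'^0)^2=(\hat w_c^0)^2+\alpha b_c^2\rho_c\,E_\nu\sigma^2 .
\end{equation}
Its \emph{cost} from $w$ is
\begin{equation}\label{cost}
H(\nu|P_w)+\frac\alpha2\sum_c(\rho_c-1-\ln\rho_c),
\end{equation}
where $H$ is the relative entropy. For $X,Y\in\X$, let $I(X,Y)$ be the infimum of the cost of producing a representative of $Y$ from one of $X$. The \emph{action} of a path $(X_t)$ is $\sum_tI(X_t,X_{t+1})$.

Let $\T(w)$ be the state produced by $\nu=P_w$, $\rho_c=1$. With one condensed pattern, $\T$ is the recursion of \cite{BET}, whose noise widths are $\Delta=w_1^0/\beta$ and $\Omega=w_2^0/\beta$. The activity $E_\nu\sigma^2$ is that of the new layer.

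\begin{theorem}\label{ldp}
The function $I$ is lower semicontinuous on $\X^2$ and vanishes exactly on the graph of $\T$, which is a continuous map. If the initial overlaps $w(1)$ are given and converge in $\X$ to $X_1$, then for every $n$ the sequence $(w(2),\dots,w(n))$ satisfies a large deviation principle with speed $N$ and good rate function $\sum_{t<n}I(X_t,X_{t+1})$.
\end{theorem}

We first record three estimates. The variables $\langle f,\varphi_c\rangle$ with $|f|=1$ are uniformly sub-Gaussian. The entropy inequality $E_\nu F\le H(\nu|P)+\ln E_Pe^F$ therefore gives, with $H=H(\nu|P_w)$,
\begin{equation}\label{tr}
\begin{gathered}
|\hat w(\nu)-\hat w(P_w)|+|E_\nu\sigma^2-E_{P_w}\sigma^2|\le C\sqrt H,\\
E_\nu\langle f,\varphi_c\rangle^2\le C(1+H).
\end{gathered}
\end{equation}
Since $\ln\mathrm{Prob}(\sigma|h)$ is Lipschitz in $h$, it follows that
\begin{equation}\label{lip}
H(\nu|P_{\tilde w})\le H+C(1+\sqrt H)\,|w-\tilde w| .
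\end{equation}
So a control can be used from a state nearby in norm, with the same outcome and almost the same cost.

For finite $N$, let $\PP_w$ be the law of the new patterns and neurons given any $w\in\mathbb R^{2p}$, and let $w'$ be the new overlaps. For large $M$, the two matrices $(\phi_c(\xi_i^\mu))$ have operator norm at most $M\sqrt N$ outside an event of probability $e^{-M^2N/C}$ \cite{Ve}. Outside that event,
\begin{equation}\label{mic}
|w'|\le CM,\qquad |\ln(d\PP_w/d\PP_{\tilde w})|\le CMN|w-\tilde w| .
\end{equation}
The same holds if some entries are replaced by Gaussians. In particular $w'$ is exponentially tight, uniformly in $w$.

\begin{proof}[Proof of Theorem \ref{ldp}]
Let $w_N\to X$ and $Y\in\X$. The main task is to show that
\begin{equation}\label{loc}
\lim_{\delta\to0}\,\limsup_{N\to\infty}\frac1N\ln\PP_{w_N}\big(d(w',Y)<\delta\big)=-I(X,Y),
\end{equation}
and the same with $\liminf$.

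\emph{Step 1: reduction.} Relabel so that $w_N^\mu\to w^\mu$ uniformly in $\mu\ge1$, where $w$ represents $X$. Subtract $w^\mu$ from $w_N^\mu$ for $\mu>k_0$. If $w_c^0=0$, add $\eta/\sqrt p$ to every component of $w_{N,c}$. For large $k_0$ and small $\eta$ this changes $w_N$ and $w$ arbitrarily little in norm. By (\ref{lip}) and (\ref{mic}), both sides of (\ref{loc}), truncated at any finite level, then change arbitrarily little. We may therefore assume that
\[
\max_{\mu>k_0}|w_N^\mu|\to0,\qquad w_1^0,w_2^0>0 .
\]
Write $\PP=\PP_{w_N}$. For $k\ge k_0$, let $\PP^k$ be the law obtained by replacing the pairs $\phi(\xi_i^\mu)$ with $\mu>k$ by independent standard Gaussian pairs. Put $r_c^2=\sum_{\mu>k}(w_c'^\mu)^2$.

\emph{Step 2: the Gaussian model.} Let $e_c$ be the unit vector along $(w_{N,c}^\mu)_{\mu>k}$. Under $\PP^k$, the Gaussian entries affect the fields of neuron $i$ only through their projections on $e_1$ and $e_2$. These projections play the role of $\varphi^0$.

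The overlaps $w'^1,\dots,w'^k$, the projections of $w'_c$ on $e_c$, and the activity $q=N^{-1}\sum_i\sigma_i^2$ form an empirical mean of independent identically distributed vectors. By Cram\'er's theorem and (\ref{mic}), its rate function is the least $H(\nu|P_w)$ over laws $\nu$ with the prescribed moments.

Given these quantities, the part of $(w_c'^\mu)_{\mu>k}$ orthogonal to $e_c$ is an isotropic Gaussian vector of dimension $p-k-1$ and variance $b_c^2q/N$. Its squared length is $\alpha b_c^2q\rho_c$, where the $\alpha N\rho_c$ are independent chi-square variables. Their rate function is the second term of (\ref{cost}).

Hence, under $\PP^k$, the state $(r,w'^1,\dots,w'^k,0,\dots)$ satisfies a large deviation principle. Its rate is the least cost of a control producing it. Moreover the direction of the orthogonal part is uniform and $\max_\mu|e_c^\mu|\to0$. So, conditionally on any bounded value of this state, $\max_{\mu>k}|w'^\mu|\to0$ in probability.

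\emph{Step 3: comparison.} Let $A$ be any event determined by $w'^1,\dots,w'^k$, and set
\[
E(\delta,\eps)=A\cap\{|r_c-Y_c^0|\le\delta\text{ and }|w_c'^\mu|\le\eps\text{ for }c=1,2,\ \mu>k\}.
\]
Fix $0<\delta<1$ and $M$. We claim that for all small $\eps$, with a threshold independent of $k$, and for large $N$,
\begin{equation}\label{comp}
\QQ(E(\delta,\eps))\le e^{\delta N}\QQ'(E(3\delta,2\eps))+e^{-MN},
\end{equation}
where $(\QQ,\QQ')$ is $(\PP,\PP^k)$ or $(\PP^k,\PP)$.

Take smooth even functions $\psi,\tilde\psi$, nondecreasing in $|s|$ and constant for $|s|\ge3$. Require $\psi(s)=s^2$ for $|s|\le2$, $\tilde\psi(s)=0$ for $|s|\le1$, and $\tilde\psi(s)=1$ for $|s|\ge2$. Define
\[
S_c=\eps^2\sum_{\mu>k}\psi(w_c'^\mu/\eps)\quad(c=1,2),\qquad S_3=\eps^2\sum_{\mu>k}\sum_c\tilde\psi(w_c'^\mu/\eps).
\]
Let $\delta'=\delta^2/(4\sup\psi)$. Choose a smooth function $F(S)$ with values in $[-M-2,0]$. Let it be $0$ when $|\sqrt{S_c}-Y_c^0|\le\delta$ for $c=1,2$ and $S_3=0$, and let it be $-M-2$ unless
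\begin{equation}\label{soft}
|\sqrt{S_c}-Y_c^0|\le2\delta\quad(c=1,2),\qquad S_3\le\delta' .
\end{equation}
Let $E_s$ be the expectation over patterns in which each pair $v=\phi(\xi_i^\mu)$, $\mu>k$, is independently replaced by a Gaussian pair with probability $s$. Put
\[
\Xi_s=\sum_\sigma E_s[\mathbf 1_Ae^{\mathcal H}],\qquad \mathcal H=\sum_i\ln\mathrm{Prob}(\sigma_i|h_i)+NF(S).
\]
For fixed $\sigma$, the event $A$ does not involve these pairs. Let
\[
D_\mu=|w_N^\mu|+|\nabla F(S)|\min(|w'^\mu|,\eps).
\]
As a function of one pair $v$, the first three derivatives of $\mathcal H$ are bounded by $CD_\mu$, by $C(|w_N^\mu|^2+N^{-1})$ and by $C(|w_N^\mu|^3+\eps^{-1}N^{-2})$. Also $D_\mu\le C\eps$ for large $N$, and $D_\mu$ is $C/N$-Lipschitz in $v$. Thus, for any two values $v,v'$,
\[
|\nabla^3e^{\mathcal H}(v')|\le C\eps\,e^{C|v-v'|}\big(D_\mu(v)^2+N^{-1}\big)e^{\mathcal H(v)} .
\]
The two possible laws of $v$ have the same first and second moments. By Taylor's formula, the corresponding averages of $e^{\mathcal H}$ differ by at most $C\eps$ times the average of $(D_\mu^2+N^{-1})e^{\mathcal H}$ over $v$ under $E_s$.

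Now $\sum_{\mu>k}D_\mu^2\le C$ pointwise, because $\sum_{\mu>k}\min(|w'^\mu|,\eps)^2\le S_1+S_2$ is bounded where $\nabla F\ne0$. Summing over $(i,\mu)$ gives $|\partial_s\ln\Xi_s|\le C\eps N$, with $C$ independent of $k$ and $\eps$. If $E'$ is the intersection of $A$ with (\ref{soft}), we obtain
\[
\QQ(E(\delta,\eps))\le e^{C\eps N}\big(\QQ'(E')+e^{-(M+2)N}\big).
\]

On $E'$, at most $\delta'/\eps^2$ labels $\mu>k$ have an overlap larger than $2\eps$. They contribute at most $\delta^2/4$ to each $S_c$. There are polynomially many choices for this set of labels; fix one. Setting $w_N^\mu=0$ on it changes probabilities by a factor $e^{o(N)}$ and an additive error $e^{-(M+2)N}$, by (\ref{mic}). After this change those patterns are independent of everything else. If we draw them afresh, their overlaps are at most $N^{-1/4}$ with probability tending to one, and then $E(3\delta,2\eps)$ holds. Restoring $w_N$ and taking $C\eps<\delta$ proves (\ref{comp}).

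\emph{Step 4: one layer.} We use events $A=\{\sum_{1\le\mu\le k}|w'^\mu-y^\mu|^2<\delta^2\}$ and take $\eps<\delta$.

For the lower bound in (\ref{loc}), take a control producing a representative $y$ of $Y$. Keep the marginal of $\nu$ on $(\varphi^0,\dots,\varphi^k,\sigma)$, and give the other variables their original independent law. This does not increase the cost, and it produces $y$ truncated at $k$. Step 2 bounds $\PP^k(E(\delta,\eps))$ from below, and (\ref{comp}) transfers the bound to $\PP(E(3\delta,2\eps))$. For large $k$ this last event implies $d(w',Y)\le C\delta$.

For the upper bound, let $-J$ be the left side of (\ref{loc}), and assume $J<\infty$. Choose $j$ pattern components of $Y$, including the first, so that the others have total norm below $\eps/4$. If $d(w',Y)$ is small enough, $j$ of the overlaps approximate these components. There are polynomially many choices for their labels. After renaming labels above $k_0$, the event $E(\delta,\eps)$ holds with $k=k_0+j$, for one of finitely many truncated representatives $y$ of $Y$. Renaming preserves the assumptions of Step 1.

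Apply (\ref{comp}) with $M>J+1$ and then Step 2, and let $\delta\to0$. We obtain controls from $w$, of cost at most $J+o(1)$, whose outcomes are within $o(1)$ in norm of representatives of $Y$. Along a subsequence, each of the first $k_0$ components of these representatives is constant or tends to zero. After permuting the labels above $k_0$, they therefore converge in norm to a representative of $Y$. The laws $\nu$ have bounded entropy relative to $P_w$, so a further subsequence of the controls converges weakly. The moments in (\ref{step}) converge by (\ref{tr}), and the cost is lower semicontinuous. Hence $I(X,Y)\le J$.

\emph{Step 5: several layers.} Equation (\ref{loc}) and exponential tightness give the principle for one layer \cite{DZ}. By Varadhan's lemma, for bounded continuous $f$,
\[
N^{-1}\ln\mathbb E_{w_N}e^{Nf(w')}\to\Lambda_f(X):=\sup_Y[f(Y)-I(X,Y)]\quad\text{whenever }w_N\to X.
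\]
Convergence along all such sequences is locally uniform, and it forces $\Lambda_f$ to be continuous. Thus $I(X,Y)=\sup_f[f(Y)-\Lambda_f(X)]$ is lower semicontinuous. By local uniformity and exponential tightness, the limit can be iterated from the last layer backwards. This gives the Laplace principle for paths, and hence the large deviation principle.

Finally, (\ref{tr}) shows that $I(X,Y)=0$ only for $Y=\T X$. So $\T$ has a closed graph. Its range is bounded by Bessel's inequality, and therefore $\T$ is continuous.
\end{proof}

Since the theorem holds for all convergent initial conditions, its bounds are locally uniform in the starting point. Also, by (\ref{tr}), steps of bounded cost end in a fixed compact set.

\section{Lifetimes and selection of states}

A \emph{stable state} is an asymptotically stable fixed point $Z$ of $\T$ in $\X$ with finitely many condensed patterns. Its basin $\Ba(Z)$ is open, and compact subsets of it are attracted uniformly.

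This notion covers the stable solutions of \cite{BET}. Indeed, expanding in $\varphi^\mu$ gives
\begin{equation}\label{small}
\hat w_c^\mu(P_w)=\chi_c(w)\,w_c^\mu+O(|w^\mu|^2),\qquad \chi_c(w)=b_cE\,\partial_c^2\Psi(h)\ge0 .
\end{equation}
For $\mu=0$ there is no remainder, by Gaussian integration by parts. At a fixed point, (\ref{step}) then forces $\chi_c<1$. Since $\chi_c$ is continuous on $\X$, small overlaps shrink geometrically near any fixed point.

Now suppose $Z$ is asymptotically stable for the recursion restricted to its finitely many condensed patterns. Take a small closed ball around $Z$. Some iterate $\T^n$ maps those of its points that have no other condensed patterns into the ball of half the radius. By continuity and (\ref{small}), $\T^n$ preserves the part of the ball where all other overlaps are at most $\eta$, for small $\eta$. The intersection of the iterated images of this neighborhood is invariant and has no other condensed patterns. It is therefore $\{Z\}$, and $Z$ is a stable state.

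For a compact neighborhood $K\subset\Ba(Z)$ of $Z$, let $V_K$ be the infimum of the action over paths from $Z$ that leave $K$. The \emph{barrier} of $Z$ is $V(Z)=\sup_KV_K$.

\begin{theorem}\label{life}
Let $Z$ be a stable state. Then $V(Z)>0$, and $V(Z)<\infty$ if $\T$ has another fixed point.
\begin{enumerate}
\item[(a)] Suppose that $V(Z)<\infty$ and $w(1)\to X_1\in\Ba(Z)$. Let $t_K$ be the first layer with $w(t)\notin K$. For every $\eps>0$ and every sufficiently large compact $K\subset\Ba(Z)$,
\[
\mathrm{Prob}\big(|N^{-1}\ln t_K-V(Z)|<\eps\big)\to1 .
\]
\item[(b)] If $Y\ne Z$ and some path from $Y$ into $\Ba(Z)$ has action less than $V(Z)$, then $Y$ has a neighborhood whose probability under $\pi_N$ is exponentially small in $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $O_r$ be the open ball of radius $r$ around $Z$. Given $K$, choose $r$ and $n$ so that orbits from $\bar O_r$ stay in the interior of $K$ and lie in $O_r$ after $n$ steps. By compactness and lower semicontinuity, a path of small enough action does the same in each block of $n$ steps. Hence $V_K>0$. If $Y$ is another fixed point, the control $(P_Y,1,1)$ leads from $Z$ to $Y$ at finite cost, by (\ref{lip}).

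Let $K'\subset\Ba(Z)$ be a compact neighborhood of $K$, and let $v<V_K$. We claim that, for small $r$, every path from $\bar O_r$ that leaves the interior of $K'$ has action greater than $v$. This needs proof because (\ref{lip}) involves the norm and not $d$.

Suppose the claim fails for a sequence $r\to0$. Stop the offending paths at their exit, let them end at time $0$, and take a diagonal limit. If their lengths stay bounded, the limit is a path from $Z$ that leaves $K$ with action at most $v$, which is impossible. Otherwise the limit is a path $(X_t)_{t\le0}$ of action at most $v$, with $X_t\in K'$ for $t<0$ and $X_0\notin K$. Each accumulation point at $-\infty$ lies in $\T^nK'$ for all $n$, so $X_t\to Z$.

Realize the steps by controls whose costs $H_t$ tend to $0$ as $t\to-\infty$. In that limit each overlap is either $o(1)$ or close to a nonzero overlap of $Z$. Small overlaps stay small, by (\ref{tr}) and (\ref{small}). The number of the other overlaps is constant, so none of them becomes small. The total norm $s_t$ of the small overlaps therefore obeys
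\[
s_{t+1}\le\chi s_t+C\sqrt{H_t}
\]
with some $\chi<1$. Since $s_t$ is bounded, $s_t\to0$ as $t\to-\infty$. So $X_t$ approaches $Z$ in norm, up to relabelling. By (\ref{lip}) the path can be joined from $Z$ at vanishing extra cost. This contradicts $v<V_K$ and proves the claim.

Orbits cannot stay in the compact set $K'\setminus O_r$ for more than a bounded time. So, for $n$ large, a path that stays there for $n$ steps also has action greater than $v$. After its last visit to $O_r$, a chain that leaves $K'$ must either leave within $n+1$ steps or make such a stay. Theorem \ref{ldp} gives, for large $N$ and every starting point in $O_r$,
\begin{equation}\label{conf}
\mathrm{Prob}(t_{K'}\le t)\le t\,e^{-Nv}.
\end{equation}

For (a), take $K$ containing the orbit of $X_1$, with $V_K>V(Z)-\eps/2$. The chain follows that orbit into $O_r$ with probability tending to one. Then (\ref{conf}) gives the lower bound for every compact set containing $K'$. For the upper bound, take any compact $K\subset\Ba(Z)$. From every point of $K$ the chain comes arbitrarily close to $Z$ in bounded time, with probability at least $1/2$. From there it leaves $K$ in bounded time with probability at least $e^{-N(V(Z)+\eps/2)}$. Repeated trials give the bound.

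For (b), we choose $K,K'$ with $Y\notin K'$ and numbers $v_0<v<V_K$ such that some path from $Y$ to $O_r$ has action less than $v_0$. If $Y\notin\Ba(Z)$, take $K$ large. If $Y\in\Ba(Z)$, take $K'$ small and use the orbit of $Y$. By Theorem \ref{ldp}, $Y$ has a neighborhood $A$, disjoint from $K'$, from which the chain hits $O_r$ within a fixed number $n$ of steps with probability at least $e^{-Nv_0}$. So it visits $A$ at most $ne^{Nv_0}$ times on average before it next hits $O_r$. By (\ref{conf}), it then takes at least $e^{Nv}/4$ steps on average to return to $A$. The ergodic theorem gives $\pi_N(A)\le4ne^{-N(v-v_0)}$.
\end{proof}

\section{Thermodynamics near the critical temperature}

From now on $(4-\sqrt7)/9<a<1/2$. This is the range of $a<2/3$ in which
\[
B=1-\frac{1-2a}{3a(2-3a)}
\]
lies in $(0,1)$. At zero load, the state $w=0$ loses stability at $\beta=3a/2$. We put
\[
\beta=\tfrac32a(1+\tau),\qquad\alpha=\tfrac83\gamma\tau^2,\qquad\gamma_c=\frac B{4(1-B)},
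\]
with $\gamma>0$ fixed, $\gamma\ne\gamma_c$, and $\tau>0$ small. The limit $N\to\infty$ is taken at fixed $\tau$, and in this section $o(1)$ refers to $\tau\to0$. The role of the free energy is played by
\[
U(u)=\tfrac14(|u|^2-1)^2-\tfrac B4\sum_{\mu\ge1}u_\mu^4-\gamma\ln u_0,\qquad u\in\ell^2,\quad u_0>0 .
\]

At a critical point of $U$ we have $u_0^2(|u|^2-1)=\gamma$, and $Bu_\mu^2=|u|^2-1$ for each nonzero $u_\mu$ with $\mu\ge1$. There is one critical point without such components, the \emph{glass point}. If there are $k\ge1$ of them, their common square $s$ solves
\begin{equation}\label{crit}
(k-B)s+\frac\gamma{Bs}=1 .
\end{equation}
There is no solution for $\gamma>\gamma_c$. For $\gamma<\gamma_c$ and $k=1$ the roots are
\[
s_\pm=\frac{1\pm\sqrt{1-\gamma/\gamma_c}}{2(1-B)} .
\]
They give the \emph{retrieval points} ($s_+$) and the \emph{saddles} ($s_-$). Solutions with $k\ge2$ are \emph{mixtures}. They have $s_-<s<s_+$ and exist for finitely many $k$. The values of $U$ at the glass point, the retrieval points and the saddles are
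\begin{gather*}
U_G=\tfrac14(r-1)^2-\tfrac\gamma2\ln r,\qquad r=\tfrac12(1+\sqrt{1+4\gamma}),\\
U_R,\ U_S=-\tfrac14B(1-B)s^2-\tfrac\gamma2\ln\frac\gamma{Bs}\quad\text{at }s=s_+,\ s_- .
\end{gather*}
Let $U^\dagger$ be the least value of $U$ over saddles and mixtures. We show below that the equation $U_R=U_G$ has a unique root $\gamma_*\in(0,\gamma_c)$.

\begin{theorem}\label{main}
Let $(4-\sqrt7)/9<a<1/2$ and $\gamma\notin\{\gamma_*,\gamma_c\}$. For all sufficiently small $\tau>0$ there is a stable spin-glass state $G$, with no condensed pattern, and the following hold.
\begin{enumerate}
\item[(a)] If $\gamma<\gamma_c$, there are stable retrieval states $R$ with one condensed pattern, of any label and either sign, and $|m|=\frac23\sqrt{2\tau s_+/a}\,(1+o(1))$. The barriers are
\[
V(G)=\tfrac83\tau^2\big(U_S-U_G+o(1)\big),\qquad V(R)=\tfrac83\tau^2\big(U^\dagger-U_R+o(1)\big).
\]
\item[(b)] If $\gamma<\gamma_*$, some neighborhood of $G$ has exponentially small probability under $\pi_N$. If $\gamma_*<\gamma<\gamma_c$, the same is true of the states $R$.
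\item[(c)] Suppose also that $a\le1/3$. Outside an event of exponentially small probability, $\pi_N$ is carried by any given neighborhood of the states $R$ if $\gamma<\gamma_*$, and by any given neighborhood of $G$ if $\gamma>\gamma_*$. If $\gamma>\gamma_c$, every orbit of $\T$ converges to $G$.
\end{enumerate}
\end{theorem}

In the setting of (c), the usual critical capacity is $\alpha_c\simeq\frac83\gamma_c\tau^2$. At infinite depth, however, the rescaled order parameter $\max_\mu|m^\mu|/\sqrt\tau$ already jumps to zero at $\alpha_*\simeq\frac83\gamma_*\tau^2$. Below $\alpha_*$ the label of the recalled pattern is uniform, by symmetry. For $a=1/3$ we have $B=2/3$ and $\gamma_c=1/2$, and numerical solution of $U_R=U_G$ gives $\gamma_*\approx0.3685$. Hence $\alpha_*/\alpha_c\approx0.737$.

The rest of this section proves the theorem. We begin with the potential.

\begin{lemma}\label{land}
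\begin{enumerate}
\item[(i)] On each sublevel set of $U$, $|\nabla U|$ is bounded below outside any $\delta$-neighborhood of the critical points. The glass and retrieval points are nondegenerate minima. All other critical points have a direction of negative curvature.
\item[(ii)] Let $\gamma<\gamma_c$. The component of the glass point in $\{U<U_S\}$ contains no other critical point. The same holds for the component of a retrieval point in $\{U<U^\dagger\}$.
\item[(iii)] The difference $U_R-U_G$ increases with $\gamma$ and vanishes at one point $\gamma_*\in(0,\gamma_c)$. For $\gamma<\gamma_*$ we have $U^\dagger-U_R>U_S-U_G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $B<1$, both $|u|$ and $1/u_0$ are bounded on sublevel sets. Suppose $\nabla U\to0$ along a sequence in such a set. The zeroth component shows that $|u|^2-1\ge c$ for some $c>0$. Components with $Bu_\mu^2\le c/2$ satisfy $|\partial_\mu U|\ge c|u_\mu|/2$, so their total norm tends to zero. The others are bounded in number. After relabelling, a subsequence thus converges in norm to a critical point.

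At a critical point, the Hessian equals $|u|^2-1>0$ in the directions of the vanishing components. At the glass point it is positive in the direction of $u_0$ as well. For $k=1$, use the variables $(u_0^2,u_1^2)$. The first diagonal entry is positive, and the determinant is $\frac B4(s^2/(s_+s_-)-1)$. At a mixture with $u_1,u_2\neq0$, the direction $(0,u_1,-u_2,0,\dots)$ has curvature $-2Bs$.

(ii) Let $\bar U(s)=\min_{u_0}U(u_0,\sqrt s,0,\dots)$. It increases on $[0,s_-]$, decreases on $[s_-,s_+]$ and increases afterwards. With $\Sigma=\sum_{\mu\ge1}u_\mu^2$ we have $U(u)\ge\bar U(\Sigma)$. So $\{U<U_S\}$ does not meet $\{\Sigma=s_-\}$, which proves the first statement. A mixture has $\Sigma=ks>2s_-$, and therefore
\begin{equation}\label{mix}
U\ge\bar U(\Sigma)+\tfrac B4(1-\tfrac1k)\Sigma^2>U_R+\tfrac B2s_-^2 .
\end{equation}
In particular $U_R<U^\dagger$. By (i), every gradient descent in $\{U<U^\dagger\}$ converges to a nondegenerate minimum. The domains of attraction partition this set into open sets, which proves the second statement.

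(iii) The derivative of $U_R-U_G$ in $\gamma$ is the logarithm of the ratio of $u_0$ at the glass point to $u_0$ at a retrieval point. The first exceeds $1$, and the second is below $1$ by (\ref{crit}). As $\gamma\to0$ the difference tends to $-\gamma_c$. At $\gamma=\gamma_c$ it is positive, since $\bar U$ is then increasing.

Finally, $\bar U(s)+Bs^2/4$ is convex, being a partial minimum of a function that is jointly convex in $(u_0^2,s)$. Since $\bar U'(s_-)=0$, we get $U_S-U_G\le Bs_-^2/4$. The last claim follows from (\ref{mix}) if $U^\dagger<U_S$, and from $U_R<U_G$ otherwise.
\end{proof}

Next we relate $U$ to the dynamics. Write $x_\mu=w_1^\mu$ and $y_\mu=w_2^\mu$, and set
\[
\kappa=E\phi_1^2\phi_2=\sqrt{\frac{1-a}a},\qquad\lambda=\frac1{3(1-a)}<1,\qquad g=\frac\kappa{2(2-3a)} .
\]
Let $e_\mu=y_\mu-gx_\mu^2$ for $\mu\ge1$, and $e_0=y_0$. With $\bar h=h_1^2+|h_2|$ we have
\[
\partial_1\Psi=\tfrac23h_1+\tfrac29h_1h_2-\tfrac19h_1^3+O(|h_1|\bar h^2),\quad
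\partial_2\Psi=\tfrac23+\tfrac29h_2+\tfrac19h_1^2+O(\bar h^2).
\]
For $\mu\ge1$,
\[
E\varphi_1^\mu h_1h_2=\kappa x_\mu y_\mu,\quad E\varphi_2^\mu h_1^2=\kappa x_\mu^2,\quad E\varphi_1^\mu h_1^3=3|x|^2x_\mu+(a^{-1}-3)x_\mu^3 .
\]
For $\mu=0$ only the term $3|x|^2x_0$ survives. With $\omega=\tau+|x|^2+|y|$ small, the vector $\hat w(P_w)=(\hat x,\hat y)$ therefore satisfies
\begin{equation}\label{exp}
\begin{aligned}
\hat x_\mu&=x_\mu\Big[1+\tau-\tfrac12|x|^2+\mathbf 1_{\mu\ge1}\big(\tfrac B2x_\mu^2+\tfrac\kappa3e_\mu\big)\Big]+O(|x|\omega^2),\\
\hat y_\mu&=\mathbf 1_{\mu\ge1}\,gx_\mu^2+\lambda e_\mu+O(\omega^2).
\end{aligned}
\end{equation}
The remainders are in $\ell^2$ norm, by Bessel's inequality. The expansion may also be differentiated. Indeed $w\mapsto\hat w(P_w)$ has bounded derivatives of all orders on $\ell^2$, because $\nabla\Psi$ does and the linear forms in $\varphi$ are sub-Gaussian.

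Define $\zeta>0$ by $(1-\lambda^2)\zeta^2=4\gamma/(1-a)^2$, and use the coordinates
\[
u=x/\sqrt{2\tau},\qquad z_0=e_0/\tau-\zeta,\qquad z_\mu=e_\mu/\tau\quad(\mu\ge1).
\]
A \emph{reduced} cost or action is one divided by $\frac83\tau^2$.

\begin{lemma}\label{one}
Fix $M$ and let $U(u)\le M$, $|z|\le M$. A control of reduced cost $j\le M$ produces a state with
\begin{align*}
u'&=u-\tau\nabla U(u)+f+O\big(\tau(|z|+\sqrt j+\sqrt\tau)\big),\qquad|f|^2\le(4+o(1))\tau j,\\
|z'|&\le\lambda|z|+C_0\sqrt j+O(\sqrt\tau),
\end{align*}
where $C_0$ does not depend on $M$. Conversely, for each $n\in\ell^2$ with $|n|\le M$ there is a control with $f=\tau(n+o(1))$ and $j=\frac\tau4(|n|^2+o(1))$. All error terms are uniform for fixed $M$.
\end{lemma}

\begin{proof}
Let $f=(\hat w_1(\nu)-\hat w_1(P_w))/\sqrt{2\tau}$ and $H=H(\nu|P_w)\le\frac83\tau^2j$. Under $P_w$, the vector $\varphi_1\sigma$ has uniformly sub-Gaussian projections. Its covariance operator is $\frac23$ times the identity, up to $o(1)$ in operator norm. The entropy inequality, used with a multiplier of order $\sqrt H=O(\tau)$, gives
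\[
|\hat w_1(\nu)-\hat w_1(P_w)|^2\le(3+o(1))H .
\]
This is the bound on $f$.

We have $E_\nu\sigma^2=\frac23+O(\tau)$ and $(\sqrt{\rho_c}-1)^2\le\rho_c-1-\ln\rho_c\le2j/\gamma$. So the last term of (\ref{step}) adds $2\gamma\tau(1+O(\sqrt j+\tau))$ to $u_0^2$. This supplies the part $\gamma/u_0$ of $-\nabla U$, and (\ref{exp}) supplies the rest.

In the second channel, (\ref{step}) and (\ref{exp}) show that $z'=\Lambda(z)+O(\tau)$ at zero cost, where
\[
\Lambda(z)_\mu=\lambda z_\mu\quad(\mu\ge1),\qquad\Lambda(z)_0=\sqrt{\lambda^2(z_0+\zeta)^2+(1-\lambda^2)\zeta^2}-\zeta .
\]
The map $\Lambda$ is $\lambda$-Lipschitz and fixes $0$. By (\ref{tr}) and the bound on $\rho_2$, a control changes $z'$ by at most $C_0\sqrt j+O(\sqrt\tau)$.

For the converse, take $\rho_c=1$ and $d\nu\propto\exp(\tau\sqrt{2\tau}\,\langle n,\varphi_1\rangle\sigma)\,dP_w$. The stated values of $f$ and $j$ follow from the same covariance.
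\end{proof}

A \emph{route} is a solution of $\dot u=-\nabla U(u)+n$, with $n$ bounded, on a finite time interval of length at least one. Its \emph{price} is $\frac14\int|n|^2$. Gradient descent is free. Reversed descent has $n=2\nabla U$, so its price is the gain in $U$. A segment of length $\delta$, traversed at unit speed, has price $O(\delta)$.

Apply the controls of Lemma \ref{one} with $n$ averaged over time steps $\tau$. By Gronwall's inequality, every route is then followed within $o(1)$ by a path whose reduced action is at most the price plus $o(1)$. The path may start from any state with $u=u(0)+o(1)$ and $z$ bounded, and it ends with $z=o(1)$. This is uniform over routes with bounded duration, bounded $n$ and bounded $U$. For $n=0$ the path is an orbit of $\T$.

\begin{proof}[Proof of Theorem \ref{main}(a) and (b)]
\emph{Stable states.} By (\ref{exp}), the map $\T$ reads
\[
u'=u-\tau\nabla U(u)+\tfrac\kappa3\tau\,(\mathbf 1_{\mu\ge1}u_\mu z_\mu)_\mu+O(\tau^2),\qquad z'=\Lambda(z)+O(\tau),
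\]
and the same bounds hold for the first derivatives of the remainders. Let $u^*$ be the glass point or a retrieval point. Its Hessian is bounded below by a positive constant. For small fixed $\delta$ and small $\tau$, the map $\T$ therefore preserves
\[
\mathcal N=\{|u-u^*|\le\delta,\ |z|\le\delta^2\}.
\]
On this set its differential obeys $|du'|\le(1-c\tau)|du|+C\tau|dz|$ and $|dz'|\le(\lambda+C\tau)|dz|+C\tau|du|$. So $\T$ is a contraction for the norm $|u|+\Gamma\tau|z|$, with $\Gamma$ a large constant.

The resulting fixed point $Z$ attracts $\mathcal N$ uniformly and tends to $(u^*,0)$ as $\tau\to0$. It has the same condensed patterns as $u^*$, since $\T$ preserves the condition $w^\mu=0$. By Section 4 it is a stable state. This defines $G$ and the states $R$, and gives the value of $|m|$.

\emph{Lower bound on the barriers.} Let $\gamma<\gamma_c$. Put $U^+=U_S$ if $Z=G$ and $U^+=U^\dagger$ if $Z=R$. For a new small $\delta$, let $W$ be the part of the component of $u^*$ in $\{U<U^+\}$ on which $U\le U^+-\delta$. By Lemma \ref{land}, descent takes $W$ close to $u^*$ in bounded time. Hence orbits from $\{u\in W,\ |z|\le M\}$ converge uniformly to $Z$. By continuity of $\T$, the closure of this set in $\X$ is a compact subset of $\Ba(Z)$. It suffices to bound the action needed to leave the set.

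Consider controls, starting from $Z$, whose reduced costs $j_t$ have sum at most $U^+-U(u^*)$. Choose $M$ large in terms of $C_0$ and this bound. By Lemma \ref{one}, $|z|$ remains below $M$ while $u\in W$, and the steps of $u$ are $O(\sqrt\tau)$. So the path can leave only by raising $U$ above $U^+-\delta$.

After the last time at which $U\le U(u^*)+\delta$, we have $|\nabla U|\ge c_\delta>0$, by Lemma \ref{land}. Lemma \ref{one} gives
\begin{align*}
U(u')-U(u)&\le-\tau|\nabla U|^2+|\nabla U||f|+C\tau(|z|+\sqrt j+\sqrt\tau),\\
|\nabla U||f|&\le(1-\delta)\tau|\nabla U|^2+\frac{1+o(1)}{1-\delta}\,j .
\end{align*}
For $\mathcal E=U(u)+C\tau|z|/(1-\lambda)$ and small $\tau$ it follows that
\[
\mathcal E'-\mathcal E\le\frac{1+o(1)}{1-\delta}\,j-\delta c_\delta^2\tau+C'\tau(\sqrt j+\sqrt\tau)\le(1+3\delta)j .
\]
In the last step we used $C'\tau\sqrt j\le\delta j+C'^2\tau^2/\delta$. Summing, we find $(1+3\delta)\sum_tj_t\ge U^+-U(u^*)-2\delta-o(1)$, whatever the length of the path. Since $\delta$ is arbitrary, this gives the lower bounds in (a).

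\emph{Upper bound on the barriers.} In the plane $(u_0,u_1)$ there are points with $U<U_S$ arbitrarily near the saddle, on both sides of $\Sigma=s_-$. They descend to the glass point and to the retrieval point. Reverse one descent and join the pieces by short segments. Up to arbitrarily small errors, this gives routes with the following prices:
\begin{equation}\label{routes}
\text{glass to retrieval: }U_S-U_G,\qquad\text{retrieval to glass: }U_S-U_R .
\end{equation}

If $U^\dagger<U_S$, take a mixture at level $U^\dagger$ with $u_1,u_2\ne0$. Move slightly along $\pm(0,u_1,-u_2,0,\dots)$. The two points obtained lie below $U^\dagger$, and descent from them keeps $\Sigma>s_-$. Descent also preserves the signs of the $u_\mu$ and the order of the $|u_\mu|$, $\mu\ge1$. So the two points descend to retrieval points of patterns $1$ and $2$. These are then joined, in either direction, at a price arbitrarily close to $U^\dagger-U_R$.

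The paths that follow these routes end in the set $\mathcal N$ of a different stable state. This proves (a).

\emph{Selection.} If $\gamma<\gamma_*$, the first price in (\ref{routes}) is less than $U^\dagger-U_R$, by Lemma \ref{land}(iii). If $\gamma_*<\gamma<\gamma_c$, the second is less than $U_S-U_G$. Part (b) follows from (a) and Theorem \ref{life}(b).
\end{proof}

For part (c) we must exclude attractors outside the critical region.

\begin{lemma}\label{glob}
If $a\le1/3$, there is an $M$ such that, for all small $\tau$, every orbit of $\T$ enters $\{U(u)\le M,\ |z|\le M\}$.
\end{lemma}

\begin{proof}
As $\tau\to0$, the map $\T$ converges uniformly to the map $\T_0$ given by $w_c'=b_c\nabla_{w_c}E\Psi(h)$, with $b_1=3/2$ and $b_2=3/(2(1-a))$. By convexity of $\Psi$, the continuous function $\sum_c|w_c|^2/(2b_c)-E\Psi(h)$ decreases under $\T_0$ by at least $\sum_c|w_c'-w_c|^2/(2b_c)$. Every accumulation point of an orbit of $\T_0$ therefore solves $w'=w$. We show that only $w=0$ does so.

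Write $h=h_1$, $\theta=h_2$, $L=\ln\cosh h$ and $S(t)=2e^t/(1+2e^t)$. The scalar products of the fixed point equations with $w_1$ and $w_2$ are
\begin{equation}\label{ids}
\begin{aligned}
\tfrac23Eh^2&=E[h\tanh h\;S(\theta+L)],\\
\tfrac23(1-a)E\theta^2&=E\big[\theta\big(S(\theta+L)-\tfrac23\big)\big].
\end{aligned}
\end{equation}
Put $Q=S(L)-\frac23$ and $D=\frac23h^2-h\tanh h\,S(L)$. We need two pointwise inequalities:
\[
h\tanh h\;S'(L)\le2Q,\qquad D>9Q^2\quad\text{for }h\ne0 .
\]
The first is equivalent to $3h\sinh h\le2(\cosh2h-\cosh h)$, which holds term by term in the power series. For the second, expand $(1+2\cosh h)^2(D-9Q^2)$. Its terms of order below four vanish. For even $n\ge4$ the coefficient of $h^n/n!$ is
\[
\tfrac23n(n-1)(4+2^{n-1})-2n(1+2^{n-1})-2^{n+1}+8 ,
\]
which is zero for $n=4$ and positive for $n\ge6$.

The function $S$ is increasing, and concave on $[0,\infty)$, with $S'(0)=\frac29$ and $S'\le\frac14$. Let $\|\cdot\|$ be the $L^2$ norm. The first identity in (\ref{ids}) gives $ED\le2\|Q\|\,\|\theta_+\|$. Since $\frac23(1-a)\ge\frac49$, the second gives
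\[
\tfrac49\|\theta\|^2\le\|Q\|\,\|\theta_+\|+\tfrac29\|\theta_+\|^2+\tfrac14\|\theta_-\|^2 ,
\]
and hence $\|\theta_+\|\le\frac92\|Q\|$. Thus $ED\le9EQ^2$. This forces $h=0$, and then $\theta=0$.

So all orbits of $\T_0$ tend to $0$. By compactness, for small $\tau$ every orbit of $\T$ enters any prescribed neighborhood of $0$. There, (\ref{exp}) gives
\begin{align*}
|x'|^2&\le|x|^2\big[1+2\tau-(1-B)|x|^2+C|e|+C\omega^2\big]+C\tau^2,\\
|e'|&\le\lambda|e|+C\omega^2+C\tau .
\end{align*}
Let $\mathcal L=|x|^2+\Gamma|e|^2$ with $\Gamma$ large. In a small enough neighborhood of $0$, these bounds imply
\[
\mathcal L'\le\mathcal L-c(|x|^4+|e|^2)+C\tau^2 .
\]
So the orbit remains near $0$, and eventually $\mathcal L\le C\tau$. The bound on $|e'|$ then gives $|e|\le C\tau$ eventually. From then on $\chi_1\ge1-C\tau$, so that $u_0'^2\ge(1-C\tau)u_0^2+\gamma\tau$. Hence $u_0$ is eventually bounded below, independently of $\tau$.
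\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
By Lemma \ref{glob}, every $Y\in\X$ leads at zero cost into $\{U\le M,\ |z|\le M\}$. By Lemma \ref{land}(i), descent then comes within $\delta$ of a critical point in bounded time. If $\gamma>\gamma_c$ this is the glass point. The orbit of $Y$ then enters $\mathcal N$ and converges to $G$.

Let $\gamma<\gamma_c$. Reach the critical point by a short segment. If it is not a minimum, move slightly in a direction of negative curvature and descend to a critical point of lower level. There are finitely many critical points up to symmetry. So, for every $\eta>0$, each point of $\{U\le M\}$ is joined to a minimum by a route of price less than $\eta$, with uniformly bounded duration and control.

Call the states $R$ \emph{selected} if $\gamma<\gamma_*$, and call $G$ selected if $\gamma>\gamma_*$. If the minimum reached is not of the selected kind, append the appropriate route in (\ref{routes}). The inequalities used for part (b) are strict. So, for small $\eta$ and $\tau$, every $Y$ has a path into the basin of a selected state $Z$ with action less than $V(Z)$. This is also true for $\gamma>\gamma_c$.

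By Theorem \ref{life}(b), every $Y$ other than a selected state has a neighborhood of exponentially small probability. By (\ref{mic}), so has the complement of a large compact set. A finite covering completes the proof.
\end{proof}

\section{Concluding remarks}

The recursion for the layered BEG network is the zero set of an action, and this action does for the feedforward network what the free energy does for a recurrent one. Near the critical temperature, and for the activities of Theorem \ref{main}, it reduces to the potential $U$. The term $-\gamma\ln u_0$ is the entropy of the uncondensed overlaps.

In that regime the exponents are proportional to the number of patterns, since $\frac83\tau^2N\simeq p/\gamma$. For $a=1/3$ and $\gamma$ close to $\gamma_*$, both phases last about $e^{0.13p}$ layers. The potential also shows two ways of forgetting. Near $\gamma_c$ there are no mixtures, and the cheapest way out of retrieval leads to the spin glass. As $\gamma\to0$, the lowest two-pattern mixture has $U\to-B/(4(2-B))$ while $U_S\to0$. At light load it is therefore cheaper to pass directly to another pattern.

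Several questions remain open. We have located the transition only to leading order in $\tau$, and we have not shown that at fixed $\tau$ it occurs at a single value of $\alpha$. The restriction $a\le1/3$ enters only through Lemma \ref{glob}, and we expect it can be relaxed to $a<1/2$. Zero temperature is not covered. Finally, Theorem \ref{life} applies to the pattern-fluctuation retrieval states found in \cite{BET} at large activity, but deciding where they are selected requires evaluating the action away from the critical point.

\begin{thebibliography}{99}
\bibitem{MD87} R. Meir and E. Domany, Phys. Rev. Lett. {\bf 59}, 359 (1987).
\bibitem{DKM89} E. Domany, W. Kinzel and R. Meir, J. Phys. A {\bf 22}, 2081 (1989).
\bibitem{BSV94} D. Boll\'e, G. M. Shim and B. Vinck, J. Stat. Phys. {\bf 74}, 583 (1994).
\bibitem{BET} D. Boll\'e, R. Erichsen Jr. and W. K. Theumann, \emph{A layered neural network with three-state neurons optimizing the mutual information}, arXiv preprint (May 2003).
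\bibitem{DK00} D. R. Carreta Dominguez and E. Korutcheva, Phys. Rev. E {\bf 62}, 2620 (2000).
\bibitem{BV02} D. Boll\'e and T. Verbeiren, Phys. Lett. A {\bf 297}, 156 (2002).
\bibitem{AGS87} D. J. Amit, H. Gutfreund and H. Sompolinsky, Ann. Phys. (N.Y.) {\bf 173}, 30 (1987).
\bibitem{LS} B. Li and D. Saad, \emph{Large deviation analysis of function sensitivity in random deep neural networks}, arXiv:1910.05769.
\bibitem{MPPTT} C. Macci, B. Pacchiarotti, K. Papagiannouli, G. L. Torrisi and D. Trevisan, \emph{Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations}, arXiv:2601.18276.
\bibitem{Toy} T. Toyoizumi, \emph{Nearly extensive sequential memory lifetime achieved by coupled nonlinear neurons}, arXiv:1203.3073.
\bibitem{BG96} A. Bovier and V. Gayrard, Ann. Probab. {\bf 24}, 1444 (1996).
\bibitem{Ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306.
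\bibitem{JKP} S. G. G. Johnston, Z. Kabluchko and J. Prochno, Studia Math. {\bf 264}, 103 (2022).
\bibitem{Ch06} S. Chatterjee, Ann. Probab. {\bf 34}, 2061 (2006).
\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed. (Springer, 2012).
\bibitem{Ki90} Y. Kifer, Ann. Probab. {\bf 18}, 1676 (1990).
\bibitem{Ve} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018), Section 4.4.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. (Springer, 1998), Chapter 4.
\end{thebibliography}
\end{document}
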